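\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newcommand{\vecq}{\bm{q}}
\newcommand{\vecd}{\bm{d}}
\newcommand{\vecb}{\bm{b}}
\newcommand{\vece}{\bm{e}}
\newcommand{\veceta}{\bm{\eta}}
\newcommand{\phat}{\hat{\bm{p}}}
\newcommand{\qstar}{\bm{q}^*_\lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\Delta^{K-1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gbar}{\bar\gamma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Focal Calibration Loss: Sharp Posterior-Distortion Bounds for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A loss used to train probability forecasts should have its optimum close to the true class posterior. Focal Calibration Loss (FCL), the focal loss with exponent $\gamma$ plus $\lambda$ times the Brier score, is designed for this purpose. For $K$ classes, Liang, Zheng, Zhang and Chen bounded the Euclidean distance from its optimum to the posterior by $\sqrt{\log K/\lambda}$, and by $O_\gamma(\sqrt K/\lambda)$ for interior posteriors once $\lambda$ exceeds a posterior-dependent threshold. We prove the bound $C_\gamma/(2\lambda)$ for all $K$, all posteriors and all $\lambda>0$, and we identify the best constant $C_\gamma$. Our main result goes further. It determines the worst-case distortion in every $\ell_p$ norm, up to absolute constants, simultaneously in $K$, $\gamma$, $\lambda$ and $p$. The $\ell_1$ norm is not dimension-free at rate $1/\lambda$: for fixed $\gamma$, its worst case is asymptotic to $\gamma\log(\min\{K,\lambda\})/\lambda$ as $K,\lambda\to\infty$. We also find the first-order bias on the boundary of the simplex, which had been left open, and the exact order of the worst-case calibration error of the Bayes predictor. All results concern the population objective.
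\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A system that defers to a human when it is unsure, or that returns the shortest list of labels covering a given probability, acts on the numerical values of a classifier's outputs. Those values are often unreliable. Networks trained with cross-entropy tend to overstate their confidence \citep{guo}. Training with the focal loss \citep{lin} can reduce this tendency \citep{mukhoti}, but it introduces an error of its own: even with unlimited data, the optimal prediction differs from the class posterior \citep{charoen}.

\citet{liang} limit this error by adding a Brier term, which they call the anchor. For a prediction $\vecq$ and a label $y$ with one-hot vector $\vece_y$, their \emph{Focal Calibration Loss} (FCL) is
\begin{equation}
\mathcal L^{\gamma,\lambda}(\vecq,y)=-(1-q_y)^\gamma\log q_y+\lambda\norm{\vecq-\vece_y}_2^2 .
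\label{eq:fcl}
\end{equation}
Let $\qstar$ be the optimal prediction when the posterior is $\veceta$. Their main result \citep[Theorems 5.4--5.6]{liang} consists of the bounds
\begin{equation}
\norm{\qstar-\veceta}_2\le\sqrt{\frac{\log K}{\lambda}},
\qquad
\norm{\qstar-\veceta}_2\le\frac{2A_\gamma\sqrt K}{\lambda},
\label{eq:old}
\end{equation}
with $A_\gamma=1+\gamma\max(1,2^{1-\gamma})$, and of a first-order expansion in $1/\lambda$. The first bound is unconditional. The second bound and the expansion need $\min_k\eta_k>0$. The second bound also needs $\lambda$ above a threshold, for which $4\log K/\min_k\eta_k^2$ suffices. This leaves open what happens when some classes are rare or impossible, and whether the number of classes really matters.

We answer both questions by determining the worst case. The contributions are as follows.
\begin{enumerate}
\item \textbf{A global bound with the best constant.} For every $K$, $\veceta$ and $\lambda>0$, we have $\norm{\qstar-\veceta}_2\le C_\gamma/(2\lambda)$. The optimal constant equals $1$ for $0<\gamma\le1$ and is asymptotic to $\sqrt{\gamma/(2e)}\log\gamma$ for large $\gamma$ (Theorem~\ref{thm:global}).
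\item \textbf{First-order theory on the whole simplex.} We extend the expansion to boundary posteriors. We also give a first-order approximation whose error is uniform in both $\veceta$ and $K$ (Theorem~\ref{thm:first}).
\item \textbf{The worst case for all parameters.} We prove matching upper and lower bounds for the error in the probability of any $m$ labels, and for the distortion in every $\ell_p$ norm (Theorems~\ref{thm:sets} and~\ref{thm:lp}). The constants are absolute, and no relation among $K,\gamma,\lambda$ is assumed. For $\ell_1$ we also find the leading constant (Theorem~\ref{thm:tv}).
\item \textbf{Calibration.} The squared calibration error of the Bayes predictor is at most $\log^2(e+\gamma)/\lambda^2$ for every distribution. We determine its worst-case order and extend the upper bound to approximate minimizers (Corollary~\ref{cor:cal}).
\end{enumerate}

\section{Related work}
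\label{sec:related}

\paragraph{Focal loss with a quadratic anchor}
The closest work is \citet{liang}. Besides \eqref{eq:old}, it shows that FCL is classification-calibrated and is not proper for $\gamma>0$. It bounds the squared calibration error of the Bayes predictor by $\log K/\lambda$ in general, and by $4A_\gamma^2K/\lambda^2$ for uniformly interior posteriors and large $\lambda$. We know of no later improvement of these bounds.

\paragraph{The minimizer of the focal risk}
For $\lambda=0$, \citet[Theorem 11]{charoen} recover the posterior from the minimizer in closed form, using the function that we call $w$ below. \citet{kk} use this map to write the focal loss as a proper loss composed with a bijection, and they compare the map with temperature scaling. \citet{shah} prove uniqueness of the minimizer on countable alphabets, describe which probabilities it raises or lowers, and show that on a finite support it tends to the uniform distribution as $\gamma\to\infty$. Our Lemma~\ref{lem:inverse} adapts the recovery formula to $\lambda>0$.

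\paragraph{Proximal maps}
For a fixed posterior, $\qstar$ is a proximal step on the focal risk, started at $\veceta$. It is classical that the rescaled step is bounded in norm by the subgradient of least norm and converges to it \citep[Proposition 2.6]{brezis}. The first inequality of Theorem~\ref{thm:global} and the leading term in Theorem~\ref{thm:first}(i) are instances of this principle. We include direct proofs.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Setting}
The pair $(X,Y)$ has labels in $\{1,\dots,K\}$, $K\ge2$, and posterior $\veceta(X)$ in the probability simplex $\simplex$. We assume $\gamma,\lambda>0$, since for $\gamma=0$ the loss is proper and there is no distortion. Logarithms are natural, and
\[
\tau:=2\lambda,\qquad \gbar:=\max\{1,\gamma\},\qquad L:=\log(e+\gamma).
\]
For a vector $\bm x$ and a set $I$ of labels, $\bm x(I):=\sum_{k\in I}x_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive \emph{absolute} constants. Any other dependence is shown by a subscript.

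\paragraph{Calibration}
For a predictor $\phat$, let $S=\max_k\hat p_k(X)$, let $\hat y$ be the first label attaining this maximum, and let $Z=\mathbb I\{Y=\hat y\}$. We use the population quantities
\[
\mathrm{ECE}(\phat):=\E\bigl|S-\E[Z\mid S]\bigr|,\qquad
\mathrm{Cal}_2(\phat):=\bigl(\E(S-\E[Z\mid S])^2\bigr)^{1/2}.
\]

\section{Focal Calibration Loss}
\label{sec:method}

\subsection{Objective}
Put $\phi(t):=-(1-t)^\gamma\log t$. The conditional risk of \eqref{eq:fcl} is
\begin{equation}
R(\vecq;\veceta)=\sum_{k:\,\eta_k>0}\eta_k\phi(q_k)+\lambda\norm{\vecq-\veceta}_2^2+\lambda\bigl(1-\norm{\veceta}_2^2\bigr),
\label{eq:risk}
\end{equation}
as in \citep[Lemma 5.3]{liang}. The function $\phi$ is convex \citep{kk,shah}, as the series $\phi(t)=\sum_{j\ge1}(1-t)^{\gamma+j}/j$ also shows. Thus $R(\cdot\,;\veceta)$ is strongly convex and lower semicontinuous, and it has a unique minimizer $\qstar=\qstar(\veceta)$ on $\simplex$.

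\subsection{An exact formula for the distortion}
Define the \emph{focal weight}
\[
w(t):=-t\phi'(t)=(1-t)^\gamma\Bigl(1+\gamma\,\frac{t\log(1/t)}{1-t}\Bigr),
\]
extended continuously by $w(0)=1$ and $w(1)=0$. For cross-entropy this function would be identically $1$.

\begin{lemma}[Inverse form]
\label{lem:inverse}
For $\vecq\in\simplex$ put
\[
w_k:=w(q_k),\qquad a_k:=\frac{q_k}{w_k+\tau q_k},\qquad \mu:=\frac{\sum_ka_kw_k}{\sum_ka_k}.
\]
The map $\veceta\mapsto\qstar(\veceta)$ is a homeomorphism of $\simplex$ that preserves supports. The posterior mapped to $\vecq$ is $\veceta=\vecq-\vecd$, where
\begin{equation}
d_k=a_k(w_k-\mu).
\label{eq:d}
\end{equation}
\end{lemma}

Mass therefore moves from labels whose weight is below the average $\mu$ to labels whose weight is above it. The lemma also lets us search for the worst case over predictions $\vecq$, where the distortion is explicit.

\section{Theoretical analysis}
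\label{sec:theory}

We ask how far the optimal prediction can be from the posterior. Core Result~1 gives the Euclidean bound and the first-order behavior. Core Result~2, the main result, determines the worst case for all parameter values. Core Result~3 treats calibration. The proofs are collected in Supplementary Section~\ref{sec:proofs}.

\subsection{Core Result 1: the rate $1/\lambda$ holds on the whole simplex}

Let $J$ be the support of $\veceta$. Define $\vecb(\veceta)$ by
\[
b_k:=w(\eta_k)-\frac1{|J|}\sum_{j\in J}w(\eta_j)\quad(k\in J),\qquad b_k:=0\quad(k\notin J),
\]
and put
\[
C_\gamma:=\sup_{K\ge2}\ \max_{\veceta\in\simplex}\Bigl(\sum_k\bigl(w(\eta_k)-1\bigr)^2\Bigr)^{1/2}.
\]

\begin{theorem}[Dimension-free global bound]
\label{thm:global}
For all $K\ge2$, $\gamma,\lambda>0$ and $\veceta\in\simplex$,
\[
\norm{\qstar-\veceta}_2\le\frac{\norm{\vecb(\veceta)}_2}{2\lambda}\le\frac{C_\gamma}{2\lambda},
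\qquad\text{and}\qquad
C_\gamma\le\sqrt{\gbar}\Bigl(1+\frac{\log\gbar}{\sqrt{2e}}\Bigr).
\]
For each $\gamma$, the bound $\norm{\qstar-\veceta}_2\le C/(2\lambda)$ fails for some $K,\lambda,\veceta$ if $C<C_\gamma$. Moreover, $C_\gamma=1$ for $0<\gamma\le1$, and $C_\gamma\sim\sqrt{\gamma/(2e)}\,\log\gamma$ as $\gamma\to\infty$.
\end{theorem}

Compared with the second bound in \eqref{eq:old}, this removes the factor $\sqrt K$, the interior hypothesis and the threshold on $\lambda$. It also lowers the order of growth in $\gamma$. The next theorem shows that $\vecb$ is the first-order bias.

\begin{theorem}[First-order behavior up to the boundary]
\label{thm:first}
\leavevmode
\begin{enumerate}
\item[(i)] For every fixed $\veceta\in\simplex$, as $\lambda\to\infty$,
\[
\qstar=\veceta+\frac{\vecb(\veceta)}{2\lambda}+O_{\gamma,\veceta}(\lambda^{-2}).
\]
\item[(ii)] If $\veceta$ is not a vertex, there is a unique $\xi>0$ for which the numbers
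\[
\tilde q_k:=\frac{\tau\eta_k-\xi+\sqrt{(\tau\eta_k-\xi)^2+4\tau\eta_kw(\eta_k)}}{2\tau}
\]
sum to one. For $\lambda\ge1$, uniformly in $K$ and $\veceta$,
\[
\norm{\qstar-\tilde\vecq}_2\lesssim_\gamma\lambda^{-2}\log(e\lambda)+\lambda^{-1-\gamma}.
\]
\end{enumerate}
\end{theorem}

For interior $\veceta$, the leading term in (i) is that of \citep[Theorem 5.6]{liang}. The convergence $2\lambda(\qstar-\veceta)\to\vecb(\veceta)$ cannot be uniform, because $\qstar$ is continuous in $\veceta$ while $\vecb$ jumps at the vertices. Part (ii) supplies an approximation that remains valid near the boundary.

\subsection{Core Result 2: the worst-case distortion}

For integers $1\le m\le K$ and for $1\le p\le\infty$, define
\[
E_m:=\max_{\veceta\in\simplex}\ \max_{|I|\le m}\bigl|\qstar(I)-\veceta(I)\bigr|,
\qquad
D_p:=\max_{\veceta\in\simplex}\norm{\qstar-\veceta}_p .
\]
Thus $E_m$ is the largest error in the probability assigned to a list of at most $m$ labels. In particular, $D_\infty=E_1$ and $D_1=2E_K$. For real $x\ge1$ put
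\begin{equation}
G(x):=\min\Bigl\{1,\ \frac K\gamma\log\Bigl(1+\frac{x\gamma L}{K\lambda}\Bigr),\ \frac{1+\gamma\log(ex)}{\lambda},\ \frac{\gamma\log(1+\lambda)}{\lambda}\Bigr\}.
\label{eq:G}
\end{equation}

\begin{theorem}[Worst case on sets of labels]
\label{thm:sets}
There is an absolute constant $c>0$ such that, for all $K\ge2$, $\gamma,\lambda>0$ and $1\le m\le K$,
\[
c\,G(m)\le E_m\le8\,G(m).
\]
In addition, $D_\infty\le L/\lambda$.
\end{theorem}

Up to constants, $G$ grows linearly until
\[
N:=\max\Bigl\{1,\ \min\Bigl\{K,\ \gamma,\ \frac\lambda L,\ \frac{K\lambda}{\gamma L}\Bigr\}\Bigr\},
\]
and at most logarithmically from $N$ to $K$. So $N$ is, in order of magnitude, the number of labels that can be maximally distorted at the same time. It takes the place of the dimension in the norm bounds.

\begin{theorem}[Worst case in every $\ell_p$ norm]
\label{thm:lp}
Let $K\ge2$, $\gamma,\lambda>0$, $1\le p\le\infty$ and $1/p+1/p'=1$. Then, with absolute constants,
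\[
D_p\asymp N^{-1/p'}\,G\bigl(\min\{K,Ne^{p'}\}\bigr).
\]
In particular, $D_1\asymp G(K)$, and $D_p\asymp N^{1/p}G(1)$ for $2\le p\le\infty$.
\end{theorem}

Two special cases show what the formula says. If $\gamma\ge1$ and $\lambda\ge\gamma L$, then
\[
D_\infty\asymp\frac L\lambda,\quad
D_2\asymp\frac{L\sqrt{\min\{K,\gamma\}}}{\lambda},\quad
D_1\asymp\frac{\min\{KL,\ \gamma\log(eK),\ \gamma\log(e\lambda)\}}{\lambda}.
\]
If $\gamma\le1$, then for every $K$ and $\lambda$,
\[
D_2\asymp D_\infty\asymp\frac{\min\{1,\ \gamma\log(1+\lambda)\}}{\lambda}.
\]

For $\ell_1$, the coefficient of the logarithm can be found exactly.

\begin{theorem}[Leading constant in $\ell_1$]
\label{thm:tv}
Fix $\gamma>0$. As $M:=\min\{K,\lambda\}\to\infty$,
\[
D_1=\frac{\gamma\log M+O_\gamma(\log\log M)}{\lambda}.
\]
\end{theorem}

\subsection{Core Result 3: calibration error}

The \emph{Bayes predictor} is $x\mapsto\qstar(\veceta(x))$. The excess risk of a predictor $\phat$ is
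\[
\mathcal E(\phat):=\E\bigl[R(\phat(X);\veceta(X))-R(\qstar(\veceta(X));\veceta(X))\bigr].
\]

\begin{corollary}[Calibration without dependence on $K$]
\label{cor:cal}
For every distribution of $(X,Y)$ and every predictor $\phat$,
\[
\mathrm{ECE}(\phat)\le\mathrm{Cal}_2(\phat)\le\sqrt{\frac{\mathcal E(\phat)}{\lambda}}+D_\infty
\le\sqrt{\frac{\mathcal E(\phat)}{\lambda}}+\frac{\min\{L,\,C_\gamma/2\}}{\lambda}.
\]
For the Bayes predictor, the suprema of $\mathrm{ECE}$ and of $\mathrm{Cal}_2$ over all distributions with $K$ labels are both $\asymp G(1)$.
\end{corollary}

\subsection{New and known ingredients}

The variational form \eqref{eq:risk}, the interior expansion and the passage from posterior error to calibration error appear in \citet{liang}. The weight $w$ and the idea of solving the stationarity equations for the posterior come from \citet{charoen}. The sign of $w'$ and the bound $w\le1+\gamma$ appear in \citet[Proposition 3]{shah}. The proximal inequality is classical. To our knowledge, the dimension-free bound and its optimal constant, the uniform approximation, and Theorems~\ref{thm:sets}--\ref{thm:tv} are new.

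\section{Discussion}

\paragraph{The number of classes}
The factor $\sqrt K$ in \eqref{eq:old} suggests that the anchor weight should grow with the label space. For the Euclidean error and for top-label calibration, Theorem~\ref{thm:global} shows that one value of $\lambda$ serves all $K$. For probabilities of long label lists there is an extra cost, but it is only the logarithmic factor in Theorem~\ref{thm:tv}.

\paragraph{The focusing parameter}
The worst-case distortion is not monotone in $\gamma$. For fixed $K$ and $\lambda$, it vanishes as $\gamma\to0$, and it is of order $K\log\gamma/\gamma$ as $\gamma\to\infty$. Without the anchor, the minimizer instead tends to the uniform distribution on the support \citep[Proposition 10]{shah}.

\section{Limitations}

We report no experiments, and we do not bound the excess risk reached by any training algorithm. The absolute constants in Theorems~\ref{thm:sets} and~\ref{thm:lp} are not optimized. For $\gamma>1$, the constant $C_\gamma$ is given by a variational formula and not in closed form. Finally, a particular posterior may be distorted much less than the worst case, so posterior-dependent bounds, including that of \citep[Theorem 5.4]{liang}, remain useful.

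\section{Conclusion}

A Brier anchor of weight $\lambda$ keeps the optimal focal prediction within Euclidean distance $C_\gamma/(2\lambda)$ of every posterior, for any number of classes. More generally, the single function $G$ in \eqref{eq:G} determines the order of the worst-case error on label sets, in every $\ell_p$ norm, and in top-label calibration.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}
\label{sec:proofs}

Throughout, $\vecq=\qstar(\veceta)$ and $\vecd=\vecq-\veceta$. We often use that $t\log(e/t)$ is concave and increasing on $[0,1]$, and is at most $1$ for all $t>0$.

\subsection{Estimates for the focal weight}

For $0<t<1$,
\begin{gather}
(1-t)^\gamma\le w(t)\le(1+\gamma)(1-t)^\gamma, \label{eq:w1}\\
1-w(t)\le\min\Bigl\{1,\ \gbar t,\ \gamma\log\frac1{1-t}\Bigr\}, \label{eq:w2}\\
w(t)-1\le\gamma te^{-\gamma t}\log(1/t), \label{eq:w3}\\
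w(t)\le2Le^{-\gamma t/2}, \label{eq:w4}\\
w'(t)=\gamma(1-t)^{\gamma-1}\Bigl[\frac{(1-\gamma t)\log(1/t)}{1-t}-2\Bigr]. \label{eq:w5}
\end{gather}

To prove these, write $w(t)=(1-t)^\gamma(1+\gamma\rho(t))$ with $\rho(t):=t\log(1/t)/(1-t)$. We have
\[
\rho'(t)=\frac{\log(1/t)-1+t}{(1-t)^2}\ge0,
\]
which gives \eqref{eq:w5} and shows that $\rho$ increases from $0$ to $1$. This proves \eqref{eq:w1}. Then \eqref{eq:w2} follows from Bernoulli's inequality and $1-e^{-x}\le x$.

Next, $\rho(t)=t\log(1/t)+t\rho(t)\le t\log(1/t)+t$. With $s=\gamma t$ this gives
\[
w(t)\le e^{-s}\bigl(1+s+s\log(1/t)\bigr).
\]
Since $e^{-s}(1+s)\le1$, we obtain \eqref{eq:w3}. The factor in parentheses equals $1+s\log(e/s)+s\log\gamma$, which is at most $L(2+s)\le2Le^{s/2}$. This proves \eqref{eq:w4}.

We will also use that $\rho(t)/t=\sum_{j\ge1}(1-t)^{j-1}/j$ is decreasing.

\subsection{Proof of Lemma~\ref{lem:inverse}}

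The risk is finite exactly when $q_k>0$ on the support of $\veceta$. At such a point, let $g_k:=\eta_k\phi'(q_k)+\tau(q_k-\eta_k)$, omitting the first term if $\eta_k=0$. By convexity, $\vecq$ is the minimizer if and only if there is a real $\alpha$ with $g_k\ge-\alpha$ for all $k$, with equality whenever $q_k>0$.

For $q_k>0$, the equality $g_k=-\alpha$ is equivalent to
\begin{equation}
\eta_k=a_k(\alpha+\tau q_k)=q_k-a_k(w_k-\alpha).
\label{eq:kkt}
\end{equation}
At the minimizer, \eqref{eq:kkt} also holds when $q_k=0$, since then $\eta_k=a_k=0$. Summing over $k$ gives $\alpha=\mu$, and hence \eqref{eq:d}.

Conversely, take any $\vecq\in\simplex$ and define $\veceta$ by \eqref{eq:kkt} with $\alpha=\mu\ge0$. Then $\veceta\in\simplex$, and it has the same support as $\vecq$. On this support $g_k=-\mu$, and elsewhere $g_k=0\ge-\mu$. So $\vecq=\qstar(\veceta)$. The map $\vecq\mapsto\veceta$ is thus a continuous bijection of the compact set $\simplex$, and so it is a homeomorphism. \qed

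\medskip
For later use, the stationarity equation on the support $J$ reads
\begin{equation}
\tau d_k=-\eta_k\phi'(q_k)-\mu=\frac{\eta_k}{q_k}\,w(q_k)-\mu\qquad(k\in J).
\label{eq:stat}
\end{equation}

\subsection{Proof of Theorems~\ref{thm:global} and~\ref{thm:first}}

\paragraph{The global bound}
The vector $\vecd$ is supported on $J$ and sums to zero. Multiply \eqref{eq:stat} by $d_k$, sum over $J$, and use that $\phi'$ is increasing:
\[
\tau\norm{\vecd}_2^2=-\sum_{k\in J}\eta_k\phi'(q_k)d_k\le-\sum_{k\in J}\eta_k\phi'(\eta_k)d_k=\langle\vecb(\veceta),\vecd\rangle .
\]
Hence $\tau\norm{\vecd}_2\le\norm{\vecb(\veceta)}_2$. Centering at the mean minimizes a sum of squares, so $\norm{\vecb(\veceta)}_2^2\le\sum_k(w(\eta_k)-1)^2\le C_\gamma^2$.

\paragraph{The size of $C_\gamma$}
By \eqref{eq:w2}, $1-w(t)\le\sqrt{\gbar t}$. By \eqref{eq:w3}, with $s=\gamma t$,
\[
\frac{w(t)-1}{\sqrt t}\le\sqrt\gamma\,\sqrt s\,e^{-s}\Bigl(\log\gamma+\log\frac1s\Bigr)
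\le\sqrt{\gbar}\Bigl(\frac{\log\gbar}{\sqrt{2e}}+\frac2e\Bigr).
\]
Therefore $(w(t)-1)^2\le t\,\gbar\,(1+\log\gbar/\sqrt{2e})^2$ on $[0,1]$. Summing over the coordinates of $\veceta$ gives the stated bound on $C_\gamma$.

A vertex gives $C_\gamma\ge1$, so $C_\gamma=1$ for $\gamma\le1$. As $\gamma\to\infty$, the uniform distribution on $n=\lceil2\gamma\rceil$ labels has $w(1/n)\sim\frac12e^{-1/2}\log\gamma$. It gives $C_\gamma\ge(1-o(1))\sqrt{\gamma/(2e)}\log\gamma$, which matches the upper bound.

\paragraph{Theorem~\ref{thm:first}(i)}
At a vertex, $\vecd=\vecb=0$. Otherwise $\eta_k\in(0,1)$ for all $k\in J$, and $\phi$ is smooth there. Since $\vecd=O_\gamma(1/\lambda)$, equation \eqref{eq:stat} gives $\tau d_k=w(\eta_k)-\mu+O_{\gamma,\veceta}(1/\lambda)$. Subtracting the average over $J$ proves the claim.

\paragraph{Optimality of $C_\gamma$}
Suppose that $2\lambda\norm{\vecd}_2\le C$ for all $K,\lambda,\veceta$. By Theorem~\ref{thm:first}(i), $\norm{\vecb}_2\le C$ for every posterior in every dimension. Fix $\veceta\in\simplex$ and let $v_k=w(\eta_k)-1$. Append $n$ zeros to $\veceta$ and approach the resulting vector from the interior of $\Delta^{K+n-1}$. Since $w(0)=1$, the values of $\norm{\vecb}_2^2$ converge to
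\[
\sum_kv_k^2-\frac1{K+n}\Bigl(\sum_kv_k\Bigr)^2 .
\]
Letting $n\to\infty$ gives $\sum_kv_k^2\le C^2$. Hence $C\ge C_\gamma$.

\paragraph{Theorem~\ref{thm:first}(ii)}
For $k\in J$ and $x>0$, let
\[
f_k(x):=\tau(x-\eta_k)-\eta_kw(\eta_k)/x .
\]
This function increases from $-\infty$ to $\infty$, with $f_k'\ge\tau$, and $\tilde q_k$ is the solution of $f_k(x)=-\xi$. At $\xi=0$ this solution exceeds $\eta_k$, and it decreases continuously and strictly to $0$ as $\xi\to\infty$. For $k\notin J$ and $\xi\ge0$ we have $\tilde q_k=0$. So $\xi$ exists and is unique.

By \eqref{eq:stat}, $f_k(q_k)=-\mu+\zeta_k$, where $\zeta_k:=(\eta_k/q_k)(w(q_k)-w(\eta_k))$. Both $\vecq$ and $\tilde\vecq$ sum to one on $J$, so
\[
\tau\norm{\vecq-\tilde\vecq}_2^2\le\sum_{k\in J}\bigl(f_k(q_k)-f_k(\tilde q_k)\bigr)(q_k-\tilde q_k)=\sum_{k\in J}\zeta_k(q_k-\tilde q_k).
\]
Thus $\norm{\vecq-\tilde\vecq}_2\le\norm{\bm\zeta}_2/\tau$. For $\lambda\ge1$, equations \eqref{eq:kkt} and \eqref{eq:w1} give
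\[
\frac{\eta_k}{q_k}=\frac{\mu+\tau q_k}{w_k+\tau q_k}\le1+\frac{1+\gamma}{\min_{t\in[0,1]}(w(t)+2t)}\lesssim_\gamma1 .
\]
By \eqref{eq:w5}, $|w'(t)|\lesssim_\gamma\log(e/t)$ for $t\le1/2$, and $|w'(t)|\lesssim_\gamma(1-t)^{\gamma-1}$ for $t\ge1/2$. Integrating, we get $|\zeta_k|\lesssim_\gamma|d_k|\log(e/|d_k|)$ when $q_k,\eta_k\le1/2$. There are at most two other indices, and for them the same bound holds with an added term $|d_k|^\gamma\lesssim_\gamma\lambda^{-\gamma}$.

It remains to bound $\sum_kd_k^2\log^2(e/|d_k|)$. By the global bound, the terms with $|d_k|\ge\lambda^{-4}$ contribute $O_\gamma(\lambda^{-2}\log^2(e\lambda))$. Each other term is $\lesssim|d_k|^{3/2}\le\lambda^{-2}|d_k|$, and $\norm{\vecd}_1\le2$. Hence $\norm{\bm\zeta}_2\lesssim_\gamma\lambda^{-1}\log(e\lambda)+\lambda^{-\gamma}$, as required. \qed

\subsection{Properties of $G$}

Write the four terms of \eqref{eq:G}, in order, as $1$, $G_2(x)$, $G_3(x)$ and $G_4$. Let $G^\circ(x):=\min\{1,G_3(x),G_4\}$.

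\begin{lemma}
\label{lem:G}
\leavevmode
\begin{enumerate}
\item[(a)] If $F$ is one of the four terms, or $G$, or $G^\circ$, then $F(x)$ is nondecreasing and $F(x)/x$ is nonincreasing on $[1,\infty)$.
\item[(b)] If $\gbar\le x\le K$, then $G(x)\asymp G^\circ(x)$.
\item[(c)] $G(N)\asymp NG(1)$.
\item[(d)] If $N\le x\le y\le K$, then $G(y)/\log(ey/N)\lesssim G(x)/\log(ex/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both properties are immediate for each term, and they pass to minima.

(b) The inequality $\log(1+z)\ge\frac12\min\{1,z\}$ gives
\begin{equation}
G_2(x)\ge\tfrac12\min\{K/\gamma,\ xL/\lambda\}.
\label{eq:G2}
\end{equation}
Under the hypothesis, $K/\gamma\ge1$ and $G_3(x)\le(x/\gbar)G_3(\gbar)\le3xL/\lambda$. So $G_2(x)\gtrsim G^\circ(x)$.

(c) By (a), $G(N)\le NG(1)$. For the converse we may assume $N>1$. Then $N\le\gamma$, $N\le\lambda/L\le\lambda$, and $NL/\lambda\le K/\gamma$. Hence $1\ge NL/\lambda$, and \eqref{eq:G2} gives $G_2(N)\ge NL/(2\lambda)$. Moreover,
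\[
\min\{G_3(N),G_4\}\ge\frac{\gamma\log(1+N)}\lambda\ge\frac{N\log(1+\gamma)}\lambda\ge\frac{NL}{2\lambda},
\]
where the last step uses $\gamma>1$. Since $G(1)\le G_2(1)\le L/\lambda$, we conclude that $G(N)\ge NG(1)/2$.

(d) Call $F$ \emph{slow} if $F(x)=A+B\log(x/N)$ with $A\ge B\ge0$. If $F$ is a minimum of slow functions, then $F(x)/\log(ex/N)$ is nonincreasing for $x\ge N$. The terms $1$, $G_3$ and $G_4$ are slow. By its definition, $N$ falls into at least one of the following cases.
\begin{itemize}
\item If $N\ge K$, there is nothing to prove.
\item If $N\ge\gamma$, then $G\asymp G^\circ$ on $[N,K]$ by (b).
\item If $z:=N\gamma L/(K\lambda)\ge1$, then for $x\ge N$ the term $G_2(x)$ is comparable to the slow function $(K/\gamma)(\log(ez)+\log(x/N))$.
\item If $z<1$ and $N\ge\lambda/L$, then $G_2(N)\ge1/2$ by \eqref{eq:G2}, so $G\asymp G^\circ$ on $[N,K]$.
\end{itemize}
In each of the last three cases, $G$ is comparable on $[N,K]$ to a minimum of slow functions.
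\end{proof}

\subsection{Proof of Theorem~\ref{thm:sets}: upper bounds}

We may assume $\vecd\ne0$, so that $\vecq$ is not a vertex. Call $k$ a \emph{gainer} if $d_k>0$ and a \emph{loser} if $d_k<0$. The total gain and the total loss both equal $V:=\frac12\norm{\vecd}_1$. Fix $I$ with $|I|\le m$. Then $|\vecd(I)|\le V\le1$, which accounts for the first term of $G$. Since $a_k\le1/\tau$, equation \eqref{eq:d} gives
\begin{equation}
\tau d_k\le w_k-\mu\ \text{ for gainers},\qquad \tau|d_k|\le\mu-w_k\ \text{ for losers}.
\label{eq:gl}
\end{equation}

\paragraph{The term $G_2$}
Let $\delta=d_j$ be the largest gain. Then $\delta\le q_j$, so \eqref{eq:gl} and \eqref{eq:w4} give
\[
\mu+\tau\delta\le w_j\le2Le^{-\gamma\delta/2}.
\]
Every loss is at most $\mu/\tau$. Therefore
\[
\norm{\vecd}_\infty\le\max\{\delta,\mu/\tau\}\le\frac L\lambda\,e^{-\gamma\delta/2}.
\]
In particular, $D_\infty\le L/\lambda$. Now put $y:=\gamma|\vecd(I)|/(2K)$. From $|\vecd(I)|\le V\le K\delta$ we get $y\le\gamma\delta/2$. From $|\vecd(I)|\le m\norm{\vecd}_\infty$ we then get
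\[
e^y-1\le ye^y\le\frac{m\gamma L}{2K\lambda}.
\]
Hence $|\vecd(I)|\le2G_2(m)$.

\paragraph{The term $G_3$}
By \eqref{eq:w2}, \eqref{eq:w3} and Jensen's inequality, for every set $T$ with $|T|\le m$,
\begin{equation}
\sum_k(1-w_k)_+\le\gbar,\qquad
\sum_{k\in T}(w_k-1)_+\le\gamma\sum_{k\in T}q_k\log\frac e{q_k}\le\gamma\log(em).
\label{eq:sums}
\end{equation}
Summing \eqref{eq:gl} over the losers gives
\begin{equation}
V\le\gbar/\tau\qquad\text{if }\mu\le1 .
\label{eq:V1}
\end{equation}

Suppose that $\mu>1$. By \eqref{eq:gl} and \eqref{eq:sums}, any $m$ or fewer gainers gain at most $\gamma\log(em)/\tau$ in total. This bounds $\vecd(I)$ from above. It also bounds $V$ if there are at most $m$ gainers. If there are more, apply \eqref{eq:sums} to $m$ of them. Each has $w_k>\mu$, so $m(\mu-1)\le\gamma\log(em)$. Summing \eqref{eq:gl} over the losers in $I$ gives $-\tau\vecd(I)\le m(\mu-1)+\gbar$. In all cases,
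\begin{equation}
|\vecd(I)|\le\frac{\gbar+\gamma\log(em)}{2\lambda}\le G_3(m).
\label{eq:V3}
\end{equation}

\paragraph{The term $G_4$}
Put $h:=(1+\log(1+\tau))/(1+\tau)$. For $0<t\le1$ we have
\[
\frac{t\log(e/t)}{1+\tau t}\le h.
\]
Indeed, if $t\le1/(1+\tau)$, the numerator is at most $h$. Otherwise $\log(e/t)\le1+\log(1+\tau)$, and $t/(1+\tau t)\le1/(1+\tau)$.

If $\mu>1$, each gainer has $w_k>1$. Then \eqref{eq:d} and \eqref{eq:w3} give $d_k\le q_k(w_k-1)/(1+\tau q_k)\le\gamma hq_k$. Thus
\begin{equation}
V\le\gamma h\qquad\text{if }\mu>1 .
\label{eq:V2}
\end{equation}

Now let $\mu\le1$. Each loser satisfies
\[
(w_k+\tau)|d_k|\le(w_k/q_k+\tau)|d_k|=\mu-w_k\le1-w_k.
\]
Adding $(1-w_k)|d_k|\le1-w_k$ and using \eqref{eq:w2}, we obtain
\[
|d_k|\le\frac{2\gamma}{1+\tau}\log\frac1{1-q_k}.
\]
The losers with $q_k\le1/2$ therefore lose at most $4\gamma/(1+\tau)$ in total. There is at most one other loser, say $j$, with $q_j=1-\epsilon$ and $0<\epsilon<1/2$. If there is none, or if $\epsilon\ge1/(1+\tau)$, it follows that $V\le4\gamma h$.

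Suppose finally that $\epsilon<1/(1+\tau)$. By \eqref{eq:w1}, all weights lie in $[\epsilon^\gamma,e^\gamma]$, and so does their average $\mu$. Each gainer thus satisfies
\[
d_k\le q_k(1-\mu/w_k)\le q_k\bigl(1-(\epsilon/e)^\gamma\bigr)\le q_k\,\gamma\log(e/\epsilon).
\]
The gainers have total $\vecq$-mass at most $\epsilon$, so $V\le\gamma\epsilon\log(e/\epsilon)\le\gamma h$.

Since $\log(1+\tau)\ge\tau/(1+\tau)$, we have $h\le2\log(1+\tau)/\tau\le2\log(1+\lambda)/\lambda$. Hence $V\le8G_4$ in every case, and $E_m\le8G(m)$. \qed

\subsection{Proof of Theorem~\ref{thm:sets}: lower bounds}

By Lemma~\ref{lem:inverse}, every $\vecq\in\simplex$ is optimal for some posterior. Let $\vecq$ equal $u$ on a set $I$ of $r$ labels, $t$ on $n$ further labels, and zero elsewhere. Here $0<t<u$, $ru+nt=1$ and $r+n\le K$. Substitution in \eqref{eq:d} gives
\begin{equation}
\vecd(I)=\frac{w(u)-w(t)}{\dfrac{w(u)}{ru}+\dfrac{w(t)}{nt}+\dfrac\tau r+\dfrac\tau n}.
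\label{eq:two}
\end{equation}
Suppose that $n\ge r$, $nt\le1/2$, and $w(u)\le(1-\theta)w(t)$ for some $\theta>0$. Then the denominator is at most $2w(t)/(nt)+2\tau/r$, so
\begin{equation}
|\vecd(I)|\ge\frac\theta4\min\Bigl\{nt,\ \frac{rw(t)}\tau\Bigr\}.
\label{eq:twolow}
\end{equation}

\paragraph{Construction A}
Let $\gamma\ge4$, and let $r$ be an integer with $1\le r\le\min\{K/2,\gamma/4\}$. Put
\[
z=\frac{r\gamma L}{K\lambda},\qquad s=\min\Bigl\{\frac\gamma{4r},\ 1+\frac{\log(1+z)}4\Bigr\},\qquad t=\frac s\gamma,
\]
and $n=\min\{\lfloor K/2\rfloor,\lfloor1/(4t)\rfloor\}$. Then $s\ge1$, $t\le1/(4r)$, $r\le n\le K/2$ and $nt\le1/4$. So $u=(1-nt)/r\ge3t$. Since $\rho(x)/x$ is decreasing,
\[
\frac{w(u)}{w(t)}\le\frac ut\,e^{-\gamma(u-t)}\le\frac ut\,e^{1-u/t}\le3e^{-2}<\frac12 .
\]
Also $(1-t)^\gamma\ge e^{-2s}$, and $1+\gamma\rho(t)\ge1+\gamma\rho(1/\gamma)\ge1+\log\gamma\ge L$. Thus $w(t)\ge e^{-2}L/\sqrt{1+z}$, and
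\[
\frac{rw(t)}\tau\gtrsim\frac K\gamma\cdot\frac z{\sqrt{1+z}}\ge\frac K\gamma\log(1+z)=G_2(r).
\]
Finally, $nt\gtrsim\min\{1,Kt\}$ and $Kt\ge\min\{1/2,\,G_2(r)/4\}$. By \eqref{eq:twolow}, $|\vecd(I)|\gtrsim\min\{1,G_2(r)\}\ge G(r)$.

\paragraph{Construction B}
Let $\gamma<4$. Take $r=n=1$, $t=1/(1+e^2(1+\lambda))$ and $u=1-t$. By \eqref{eq:w1}, $w(t)\ge(7/8)^4>1/2$, and
\[
\frac{w(u)}{w(t)}\le\Bigl(\frac{et}{1-t}\Bigr)^\gamma=e^{-\gamma(1+\log(1+\lambda))}.
\]
So \eqref{eq:twolow} gives
\[
|\vecd(I)|\gtrsim\frac{\min\{1,\ \gamma(1+\log(1+\lambda))\}}{1+\lambda}\gtrsim G(1).
\]
The last step uses $G(1)\le\min\{1,5/\lambda\}\le6/(1+\lambda)$, together with $G(1)\le G_4\le\gamma(1+\log(1+\lambda))/(1+\lambda)$.

\paragraph{Construction C}
Let $r$ be an integer with $64\gbar\le r\le\min\{K/2,\lambda\}$. Take $n=r$, $t=1/(4r)$ and $u=3/(4r)$. For $0<x\le1/r$, equations \eqref{eq:w5} and \eqref{eq:w3} give
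\[
w'(x)\ge\frac{63}{64}\,\gamma\Bigl(\frac{63}{64}\log r-2\Bigr)\ge\frac{\gamma\log r}3,
\qquad w(x)\le1+\frac{\gamma\log r}r .
\]
Hence $w(u)-w(t)\ge\gamma\log r/(6r)$. By \eqref{eq:two} and $r\le\lambda$,
\[
\vecd(I)\gtrsim\frac{\gamma\log r}{r+\gamma\log r+\lambda}\gtrsim\min\Bigl\{1,\frac{\gamma\log r}\lambda\Bigr\}.
\]

\paragraph{Combining the constructions}
Put $x=\min\{m,\gbar\}$ and $r=\max\{1,\lfloor x/4\rfloor\}$, so that $x/8\le r\le m$. If $\gamma\ge4$, Construction~A applies to this $r$. If $\gamma<4$, then $r=1$ and Construction~B applies. By Lemma~\ref{lem:G}(a), $E_m\gtrsim G(r)\gtrsim G(x)$. This settles the case $m\le\gbar$.

Let $m>\gbar$. The bound just proved and Lemma~\ref{lem:G}(b) give $E_m\gtrsim G^\circ(\gbar)$. Put $y=\min\{m,\max\{1,\lambda\}\}$. Then $G(m)\le G^\circ(y)$. This is clear if $y=m$, and otherwise it follows from $G_4\le G_3(\max\{1,\lambda\})$.

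If $y\le130\gbar$, then $G^\circ(y)\le130\,G^\circ(\gbar)\lesssim E_m$. If $y>130\gbar$, then Construction~C applies with $r=\lfloor y/2\rfloor$, and it gives $E_m\gtrsim\min\{1,\gamma\log y/\lambda\}$. Since $G_3(y)=G_3(1)+\gamma\log y/\lambda$,
\[
G^\circ(y)\le G^\circ(1)+\min\Bigl\{1,\frac{\gamma\log y}\lambda\Bigr\}\lesssim E_m .
\]
So $E_m\gtrsim G(m)$ in all cases. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

For $p=1$, use $D_1=2E_K$. Let $p>1$, and put $N_i:=Ne^{ip'}$ for $i\ge0$ and $m_p:=\min\{K,N_1\}$.

For the lower bound, take $m=\lfloor m_p\rfloor$. H\"older's inequality, Theorem~\ref{thm:sets} and Lemma~\ref{lem:G}(a) give
\[
D_p\ge m^{-1/p'}E_m\ge e^{-1}N^{-1/p'}E_m\gtrsim N^{-1/p'}G(m_p).
\]

For the upper bound, arrange the numbers $|d_k|$ as $x_1\ge\dots\ge x_K$. By Lemma~\ref{lem:G}(c), the entries with $j\le N$ have $\ell_p$ norm at most
\[
N^{1/p}E_1\lesssim N^{-1/p'}G(N)\le N^{-1/p'}G(m_p).
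\]
Let $\sigma_i$ be the sum of the $x_j$ with $j\le\min\{K,N_{i+1}\}$. Apply Theorem~\ref{thm:sets} separately to the gainers and the losers among these entries, and then use Lemma~\ref{lem:G}(d):
\[
\sigma_i\le16\,G(\min\{K,N_{i+1}\})\lesssim\frac{1+(i+1)p'}{1+p'}\,G(m_p)\le(i+1)G(m_p).
\]
(If $m_p=K$, the middle step is trivial.) The block $N_i<j\le\min\{K,N_{i+1}\}$ has sum at most $\sigma_i$. Its entries are at most $\sigma_i/N_i$, because $jx_j\le\sigma_i$. Its $\ell_p$ norm is therefore at most
\[
\sigma_iN_i^{-1/p'}\lesssim(i+1)e^{-i}N^{-1/p'}G(m_p).
\]
Summing over $i\ge0$ proves the upper bound.

If $p\ge2$, then $N\le m_p\le e^2N$. Hence $G(m_p)\asymp G(N)\asymp NG(1)$, which gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

By \eqref{eq:V3} with $m=K$, we have $\lambda D_1\le\gamma\log K+O_\gamma(1)$. By \eqref{eq:V1} and \eqref{eq:V2}, we have $\lambda D_1\le\gamma\log\lambda+O_\gamma(1)$ for $\lambda\ge1$. Together these give the upper bound.

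For the lower bound, let $\ell=\log M$ be large, and take
\[
n=\lfloor M/\ell\rfloor,\qquad r=\lfloor M/\ell^2\rfloor,\qquad t=\frac1{n\ell},\qquad u=\frac{1-1/\ell}r .
\]
Then $r+n\le K$. Multiply the numerator and the denominator of \eqref{eq:two} by $r$. Since $w\le1+\gamma$ and $r\ell\le\lambda/\ell$, the denominator becomes
\[
\frac{w(u)}u+r\ell\,w(t)+\tau+\frac{\tau r}n=\tau\bigl(1+O_\gamma(1/\ell)\bigr).
\]
As $x\to0$, we have $w(x)=1+\gamma x\log(1/x)+O_\gamma(x)$. Here $\log(1/u)=\ell+O(\log\ell)$ and $rt\log(1/t)=O(1/\ell)$. So the numerator becomes
\[
r\bigl(w(u)-w(t)\bigr)=\gamma\ell+O_\gamma(\log\ell).
\]
Hence $D_1\ge2\vecd(I)=(\gamma\ell+O_\gamma(\log\ell))/\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:cal}}

We have $\E[Z\mid X]=\eta_{\hat y}(X)$, and $S$ is a function of $X$. As in \citep[Proposition 5.7]{liang}, Jensen's inequality gives
\[
\mathrm{ECE}(\phat)^2\le\mathrm{Cal}_2(\phat)^2\le\E\bigl(S-\eta_{\hat y}(X)\bigr)^2\le\E\norm{\phat(X)-\veceta(X)}_\infty^2 .
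\]
Strong convexity of \eqref{eq:risk} gives $R(\phat;\veceta)-R(\qstar;\veceta)\ge\lambda\norm{\phat-\qstar}_2^2$ pointwise. Also $\norm{\phat-\veceta}_\infty\le\norm{\phat-\qstar}_2+D_\infty$. Minkowski's inequality now yields $\mathrm{Cal}_2(\phat)\le\sqrt{\mathcal E(\phat)/\lambda}+D_\infty$. The two bounds on $D_\infty$ come from Theorems~\ref{thm:global} and~\ref{thm:sets}.

For the Bayes predictor $\mathcal E=0$, so both calibration errors are at most $D_\infty\le8G(1)$. For the converse, use Construction~A with $r=1$ if $\gamma\ge4$, and Construction~B if $\gamma<4$. Let the posterior be constant and equal to the one that Lemma~\ref{lem:inverse} associates with this $\vecq$. The single label in $I$ is the predicted label, because $u>t$. Therefore $\mathrm{ECE}=\mathrm{Cal}_2=|\vecd(I)|\gtrsim G(1)$. \qed

\end{document}
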